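# THE JUMPS OF A RANDOM OT-PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The OT-profile of two mass distributions records the optimal cost of transporting each amount of mass. A jump in its first derivative has been used as a sign of outliers. We ask what jumps occur when there are no outliers. We answer this for $n$ supply and $n$ demand points of unit mass with independent costs, for instance uniform on $[0,1]$. The jump that occurs when $r$ points remain unmatched has order $1/(nr)$, and its law changes at $r\asymp\sqrt n$. For $r\gg\sqrt n$, the jumps are asymptotically independent exponentials. For $r\ll\sqrt n$, they are asymptotically independent with density $xe^{-x}$, so consecutive slopes repel. For $r\asymp\sqrt n$, we find the interpolating law explicitly. We also show that $n$ times the largest jump has the limiting distribution function $\prod_{r\ge1}(1-(1+rx)e^{-rx})$.

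## 1 INTRODUCTION

Let $B$ be a set of $n$ supply points and $A$ a set of $n$ demand points, all of unit mass. Let $c(a,b)\ge0$ be the cost of moving a unit from $b$ to $a$. The *OT-profile* $\omega$ maps $\alpha\in[0,n]$ to the least cost of transporting a mass of $\alpha$. At an integer $k$, it equals the minimum cost of a matching with $k$ edges. It is convex, and it is linear between integers, with slopes $\lambda_k=\omega(k)-\omega(k-1)$.

Phatak et al. (2023) compute the profile by a sequence of Hungarian searches. They prove that well-separated outliers force a rise in its first derivative, and in their experiments they locate outliers by looking for such a rise. To judge whether a rise means anything, one needs to know which rises occur by chance. We therefore study the *jumps*
$$J_r=\lambda_{n-r+1}-\lambda_{n-r},\qquad 1\le r\le n-1,$$
in the simplest model without outliers.

*Assumption:* The costs are independent and identically distributed, with a density on $[0,\infty)$ that is $1+O(x)$ as $x\to0$.

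For exponential costs this is the random assignment problem. The mean of $\omega(k)$ was conjectured by Coppersmith & Sorkin (1999) and established by Linusson & Wästlund (2004) and Nair et al. (2005). It gives $\mathbb EJ_r=g_{n,r}$, where
$$g_{n,r}=\frac1{nr}+\sum_{i=1}^{n-r}\frac1{(n+1-i)(r+i-1)(r+i)}.$$
Nair (2004, Theorem 1) found the law of a single slope. With independent standard exponentials $E_i$,
$$\lambda_k\overset d=\sum_{i=0}^{k-1}\frac{E_i}{(n-i)(n-k+1+i)}.\tag{1}$$
Wästlund (2026) gave a recursion for the law of a single value $\omega(k)$, and Mordant (2026) proved a central limit theorem for $\omega(n)$.

A jump depends on the joint law of two slopes, which these results do not determine. Indeed, for $r\le n/2$ the fluctuations in (1) exceed the size of $J_r$ by a factor of order $\sqrt r$. To our knowledge, the limit law of the jumps has not been studied.

**Our Contributions:** All limits are taken as $n\to\infty$.

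- We determine the limit law of a jump at every position of the profile.

  **Theorem 1.1.** *Let $1\le r=r(n)\le n-1$.*

  *(A) If $r/\sqrt n\to\infty$, then $J_r/g_{n,r}$ converges in law to a standard exponential.*

  *(B) If $3r^2/n\to\gamma\in(0,\infty)$, then for every $z\ge0$,*
  $$\mathbb E\,e^{-z\,nrJ_r}\longrightarrow\int_0^\infty e^{-(1+z)^2x}\Big(1+\frac x\gamma\Big)^{\gamma z^2}dx.\tag{2}$$

  *(C) If $r/\sqrt n\to0$, then $nrJ_r$ converges to the law with density $xe^{-x}$.*

  *Any fixed number of jumps at distinct positions, all in regime (A) or all in regime (C), are asymptotically independent.*

  We have $nr\,g_{n,r}\to2$ when $r=o(n)$. The integral in (2) tends to $(1+2z)^{-1}$ as $\gamma\to\infty$ and to $(1+z)^{-2}$ as $\gamma\to0$, so it joins the other two regimes. Up to sign, the slopes are the max-plus singular values of Hook (2015). In spectral terms, their spacings pass from Poisson to the semi-Poisson law of Bogomolny et al. (1999) at distance $\sqrt n$ from the edge.

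- We determine the law of the largest jump.

  **Theorem 1.2.** *For every $x>0$,*
  $$\Pr\Big[\,n\max_rJ_r\le x\Big]\longrightarrow\prod_{r\ge1}\big(1-(1+rx)e^{-rx}\big).$$
  *The maximizing position converges in law to $\arg\max_rG_r/r$, where the $G_r$ are independent with density $xe^{-x}$.*

  For example, a jump above $4.8/n$ occurs by chance with limiting probability just under $5\%$. A rule that cuts the profile at its largest jump wrongly discards a number of points that stays bounded in probability.

The proofs describe the dual weights by a random spanning forest and then follow the Hungarian search through that forest. The change of variables in Lemma 3.2 adapts to partial transport the one that Mordant (2026) uses for full assignments; see also the Dirichlet law of Xu (2026). Lemma 3.1 is a memorylessness argument in the tradition of Tukey (1947) and Buck et al. (2002). Lemma 4.1 is a version, for our weighted network, of the line-breaking limits of Aldous (1991) and Peres & Revelle (2004). We prove all three lemmas. We do not treat geometric costs, or the joint law of several jumps in regime (B).

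## 2 PRELIMINARIES

We will also need rectangular instances, so let $|B|=m$ and $|A|=n$. Almost surely the minimum-cost matching $M_k$ with $k$ edges is unique. The matching $M_{k+1}$ arises from it along an augmenting path, so matched points stay matched. Unmatched points are called *free*.

For $\lambda>0$, the *$\lambda$-problem* is to minimize the cost of a matching plus $\lambda$ for each free supply point. By convexity, $M_k$ solves it exactly when $\lambda\in[\lambda_k,\lambda_{k+1}]$. We call this interval *phase $k$*, and write $N(\lambda)$ for the size of the solution. We take $1\le k<\min\{m,n\}$ and put
$$r=m-k,\qquad f=n-k.$$
For each fixed $\lambda$, all solutions and shortest paths below are almost surely unique.

Let $M$ be a matching of least cost among those that match the same supply points. We build a directed graph on $A\cup\{\partial\}$, where $\partial$ is a catchment node for free supply. If $a$ is matched to $b$, then $a$ has the following arcs:

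- an arc to every other $a'\in A$, of length $c(a',b)-c(a,b)$;
- an arc to $\partial$, of length $\lambda-c(a,b)$.

Following an arc means moving $b$. There are no negative cycles. The *roots* are $\partial$ and the free demand points. Let the *price* $u_a$ be the distance from $a$ to the set of roots, and let $F$ be the forest of shortest paths.

Put $v_b=c(a,b)+u_a$ if $b$ is matched to $a$, and $v_b=\lambda$ if $b$ is free. The numbers $-u_a$ and $v_b$ are the dual weights, and the *slack* of a pair is
$$s(a,b)=c(a,b)+u_a-v_b.$$

We call $a\in A$ *open* if its root in $F$ is a free demand point. Let $\beta=\beta(\lambda)$ be the number of open points. Given $M$, the objects $u$, $F$ and $\beta$ depend only on $\lambda$ and on the costs of the matched supply points. The function $\lambda-u_a(\lambda)$ is nonnegative and continuous. Its slope is $1$ when $a$ is open and $0$ otherwise.

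The next two lemmas are proved in Section 6.1.

**Lemma 2.1.** *(a) $M$ solves the $\lambda$-problem if and only if $u\ge0$ and all slacks at free supply points are nonnegative. In that case all slacks are nonnegative.*

*Suppose that $M=M_k$ solves it. Then:*

*(b) $\lambda_{k+1}-\lambda$ is the least total slack of an augmenting path.*

*(c) Deleting a demand point leaves $N(\lambda)$ unchanged if the point is open, and lowers it by one otherwise.*

*(d) Inserting a supply point $b$ raises $N(\lambda)$ by one if $\min_a(c(a,b)+u_a)$ is below $\lambda$ and is attained at an open point. Otherwise $N(\lambda)$ is unchanged.*

**Lemma 2.2.** *A cost matrix satisfying the assumption can be coupled with a matrix of independent standard exponentials so that their OT-profiles coincide with probability $1-o(1)$.*

From now on, the costs are standard exponentials.

Finally, we recall the theorem of Wilson (1996). Consider a finite network with symmetric conductances and a set of roots. Choose a spanning forest with one root per tree, with probability proportional to the product of its conductances. Then the path from any vertex to its root has the law of the loop erasure of the network random walk, stopped at the roots. Given some of these paths, the rest is a random forest of the same kind, with the revealed vertices added to the roots.

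## 3 EXACT DISTRIBUTIONS

The lemmas of this section are proved in Section 6.2. Let $\mathcal F_k$ be generated by the set of supply points matched in $M_k$, together with all their costs. These $\sigma$-fields increase with $k$.

**Lemma 3.1.** *The variable $\xi_k=r\int_{\lambda_k}^{\lambda_{k+1}}\beta(\lambda)\,d\lambda$ is standard exponential, independent of $\mathcal F_k$, and $\mathcal F_{k+1}$-measurable. In particular, the $\xi_k$ are independent.*

To use this lemma, we must understand $\beta$ at a typical moment of the phase. Define a probability law $Q$ on pairs $(c,\lambda)$ by
$$\mathbb E_Q\,\Psi=\frac{\mathbb E\int_{\lambda_k}^{\lambda_{k+1}}\Psi(c,\lambda)\,d\lambda}{\mathbb E(\lambda_{k+1}-\lambda_k)}.$$

**The network of the prices:** Put
$$q(t)=\#\{a:u_a<t\},\qquad S(t)=\exp\Big(-\sum_a(t-u_a)_+\Big),$$
$$S_a=S(u_a),\qquad \sigma=S(\lambda),\qquad P_a=\int_{u_a}^\lambda S(t)\,dt.$$
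For a fresh supply point, the minimum in Lemma 2.1(d) exceeds $\lambda$ with probability $\sigma$. It is below $\lambda$ and attained at $a$ with probability $P_a$.

Give $A\cup\{\partial\}$ the conductances
$$w(a,a')=\min\{P_a,P_{a'}\},\qquad w(a,\partial)=\sigma,$$
including the loops $a=a'$. Since $S'=-qS$, the degree of $a$ is $S_a$. The degree of $\partial$ is $n\sigma$.

Number the matched demand points $1,\dots,k$ by increasing price. Set $S_0=1$, $S_{k+1}=\sigma$, and
$$W=\frac1{n\sigma}+\sum_{i=1}^k\frac1{(f+i-1)(f+i)S_i}.$$
Let $U$ be the law under which $S_1>\dots>S_{k+1}$ are the $k+1$ largest of $m+1$ independent uniform variables on $[0,1]$.

**Lemma 3.2.** *Under $Q$, the following hold.*

*(a) The vector $(S_1,\dots,S_{k+1})$ has density $W/\mathbb E_UW$ with respect to $U$. Moreover, $\mathbb E(\lambda_{k+1}-\lambda_k)=\mathbb E_UW/(m+1)$.*

*(b) Given $(\lambda,M_k,u)$, the forest $F$ is the random spanning forest with conductances $w$. The conditional mean of $\beta$ is $1/(\sigma W)$.*

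*(c) Given also $F$, the $v_b$ are independent. If $b$ is matched to a point $a$ with parent $a'\ne\partial$, then $v_b$ has density proportional to $S$ on $(\max\{u_a,u_{a'}\},\lambda)$. Otherwise $v_b=\lambda$.*

*(d) Given also $v$, the slacks that $M_k$ and $F$ do not force to vanish are independent. Each is $(u_a-v_b)_+$ plus a standard exponential.*

**Consequences:** From here on, $m\in\{n-1,n\}$. Under $U$, the variable $S_i$ is $\mathrm{Beta}(m+2-i,i)$, so $\mathbb E_US_i^{-1}=(m+1)/(m+1-i)$. Hence
$$\mathbb E(\lambda_{k+1}-\lambda_k)=\frac1{nr}+\sum_{i=1}^k\frac1{(m+1-i)(f+i-1)(f+i)}=O\Big(\frac1{nr}\Big).\tag{3}$$
To see the bound, fix $\eta\in(0,1)$. The terms with $i\le\eta n$ sum to at most $1/((1-\eta)nf)$, by telescoping. The others sum to at most $\log(n/r)/(\eta n)^2$. The same split shows that $nr\,g_{n,r}\to2$ when $r=o(n)$.

The first Beta parameter is at least $r+1\ge2$. So the variables $S_i^{-1}/\mathbb E_US_i^{-1}$ are uniformly bounded in $L^{3/2}$, and for $r\ge2$ they have variance at most $1/(r-1)$. Both bounds pass to their convex combination $W/\mathbb E_UW$. By Hölder's inequality, events of $U$-probability $o(1)$ have $Q$-probability $o(1)$. In particular, $n\sigma=O_P(r)$ under $Q$, and
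$$n\sigma/r\to1\quad\text{and}\quad W/\mathbb E_UW\to1\qquad\text{in $Q$-probability, if }r\to\infty.\tag{4}$$
By the usual bounds for uniform order statistics, with $Q$-probability $1-o(1)$ we also have
$$\max_i\Big|S_i-1+\frac in\Big|=o(1),\qquad\max_i(S_i-S_{i+1})\le\frac{\log^2n}n,\qquad\sum_i\frac1{S_i}\le n\log^2n.\tag{R}$$

## 4 LIMIT LAWS

### 4.1 MANY FREE POINTS

**Proof of Theorem 1.1(A):** Let $m=n$ and condition on $(\lambda,M_k,u)$. For matched demand points $a$ and $x$, let $G(a,x)$ be the expected number of visits to $x$ by the walk from $a$ before it hits a root. By reversibility,
$$\sum_aG(a,x)=\frac{S_x}\sigma\sum_aG(x,a)\frac\sigma{S_a}\le\frac1\sigma,$$
because the last sum is the probability that the walk from $x$ ends at $\partial$.

Run independent walks from $a$ and $a'$. Unless they share a non-root vertex, Wilson's construction assigns to $a$ and $a'$ the roots at which these walks end. So the covariance of the events that $a$ and $a'$ are open is at most $\sum_xG(a,x)G(a',x)$. Summing over $a,a'$ and using (4),
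$$\operatorname{Var}_Q(\beta\mid\lambda,M_k,u)\le n/\sigma^2=O_P(n^3/r^2)=o_P(n^2).$$
By (4), the conditional mean $1/(\sigma W)$ is within a factor $1+o_P(1)$ of a deterministic number. Since $\beta\le n$, it follows that $\mathbb E_Q|\beta-\mathbb E_Q\beta|=o(n)$.

Lemma 3.1 gives $\mathbb E_Q\beta=1/(r\,g_{n,r})$. Therefore, by (3),
$$\mathbb E\Big|\frac{J_r}{g_{n,r}}-\xi_k\Big|=\mathbb E\Big|r\int_{\lambda_k}^{\lambda_{k+1}}(\mathbb E_Q\beta-\beta)\,d\lambda\Big|\le r\,g_{n,r}\,\mathbb E_Q|\beta-\mathbb E_Q\beta|\to0.$$
The $\xi_k$ are independent exponentials, which proves both the limit and the asymptotic independence. □

### 4.2 THE CRITICAL WINDOW

When $r=O(\sqrt n)$, paths in the forest are long enough to meet. The next lemma, proved in Section 6.3, describes one such path. For a vertex set $K$, let $\operatorname{vol}K$ be the sum of its degrees.

**Lemma 4.1.** *Assume $r=O(\sqrt n)$ and (R). Let $K$ contain the roots and let $K'\subseteq K$, with*
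$$|K|=O(\operatorname{vol}K),\qquad\frac{\operatorname{vol}K}{\sqrt n}\to y_0\in[0,\infty),\qquad\frac{\operatorname{vol}K'}{\operatorname{vol}K}\to\kappa.$$
*Start the walk from a distribution on $A$ whose masses are $O(1/n)$, stop it at $K$, and erase its loops. Let $\Gamma$ be the set of vertices of the resulting path outside $K$. Give each edge of the path a value $v$ as in Lemma 3.2(c). Then:*

*(a) $\operatorname{vol}(K\cup\Gamma)/\sqrt n$ converges in law to $\sqrt{y_0^2+2E/3}$, with $E$ standard exponential. The path ends in $K'$ with limiting probability $\kappa$, asymptotically independently of this volume.*

*(b) $|\Gamma|=O_P(\sqrt n)$, and the sum of $q(v)$ over the edges of the path is $n\operatorname{vol}\Gamma+o_P(n^{3/2})$.*

**Proof of Theorem 1.1(B):** Work under $Q$ with $m=n$, conditionally on $(\lambda,M_k,u)$. By Lemma 2.1(b), the remaining time $\lambda_{k+1}-\lambda$ is a shortest-path distance in the slacks. We find it by Dijkstra's algorithm from the free supply points, and reveal the instance only as needed.

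If $b$ is reached at time $t$, we say that the pair $(a,b)$ *fires* at time $t+s(a,b)$. When it fires, the whole forest path from $a$ is reached at once, together with the supply points matched to that path. The search stops if the path ends at a free demand point.

Let $K$ consist of the roots and the demand points reached so far, and put $L=\operatorname{vol}(K)/r$. Initially $L=(f+n\sigma)/r\to2$. We follow a fixed number of firings, not counting the pairs forced to have zero slack, up to time $\delta=x/(nr)$ for a fixed $x$. Inductively, Lemma 4.1(b) shows that $O_P(\sqrt n)$ supply points are reached.

Pairs with $u_a\ge v_b$ can be ignored. Such a pair can fire in time only if $u_a\le v_b+\delta$. The function $S$ changes by at most $n\delta=o(1)$ on $[v_b,v_b+\delta]$, so by (R) there are $o(n)$ such pairs for each $b$. Each fires in time with probability at most $\delta$, and $\sqrt n\cdot o(n)\cdot\delta=o(1)$.

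Each reached $b$ has $q(v_b)-O(1)$ pending pairs with $u_a<v_b$. By Lemma 3.2(d), they fire independently at rate one. Each of the $r$ free supply points has $q(v_b)=n$. By Lemma 4.1(b), the total rate is therefore
$$nr+n(\operatorname{vol}K-2r)+o_P(n^{3/2})=nr\,(L-1+o_P(1)).$$
The demand point of the next firing has a distribution with masses $O_P(1/n)$, independent of the unrevealed part of the forest. So Wilson's theorem and Lemma 4.1 apply to its path. We take $K'$ to be the set of free demand points, which has volume $r$.

With time multiplied by $nr$, the search thus converges step by step to the following Markov chain.

- It starts at $L=2$ and leaves state $L$ at rate $L-1$.
- On leaving, it is killed with probability $1/L$.
- Otherwise it moves to $\sqrt{L^2+2E/\gamma}$, for a fresh standard exponential $E$.

After $j$ moves the state has order $\sqrt j$, so the chain is almost surely killed. Hence $nr(\lambda_{k+1}-\lambda)$ converges in law to its lifetime $T$. On the other hand, the definition of $Q$ gives, for $z>0$,
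$$\mathbb E_Q\,e^{-z\,nr(\lambda_{k+1}-\lambda)}=\frac{1-\mathbb Ee^{-z\,nrJ_r}}{z\,nr\,g_{n,r}}.$$
Thus $\mathbb Ee^{-z\,nrJ_r}\to1-2z\,\mathbb Ee^{-zT}$. Section 6.4 shows that this limit is the integral in (2). □

### 4.3 FEW FREE POINTS

In this regime, at a typical moment either almost all demand points are open or almost none are. This splits each phase into two parts, and we show that each part is exponential.

**Proof of Theorem 1.1(C):** Let $r=o(\sqrt n)$ and $m\in\{n-1,n\}$. Pick two uniform demand points. The roots have volume $f+n\sigma=o_P(\sqrt n)$. Lemma 4.1 with $y_0=0$ shows that the path from the first point has volume of order $\sqrt n$. Add this path to $K$, and apply the lemma again with $K'$ the set of roots, so that $\kappa=0$. With probability $1-o(1)$, the second path ends on the first. Hence $\mathbb E_Q[\beta(n-\beta)]=o(n^2)$, and
$$\min\{\beta,n-\beta\}=o_P(n)\quad\text{under }Q.\tag{5}$$

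Let $I(\lambda)$ be the indicator of either of the following events:

- deleting a fixed demand point leaves $N(\lambda)$ unchanged;
- inserting a fresh supply point raises $N(\lambda)$.

By Lemma 2.1, $I$ records whether a certain demand point is open. In the first case we may take this point to be uniform, by symmetry. In the second case it equals $a$ with probability $P_a$, and it is absent with probability $\sigma=o_P(1)$.

For any $i$, a set of $\eta n$ points has $P$-mass at most
$$\int_0^{u_i}qS\,dt+\eta nP_i\le1-S_i+\eta n/i.$$
For $i=\lceil\sqrt\eta\,n\rceil$, this is at most $2\sqrt\eta+o(1)$ by (R). So in both cases the point falls in the smaller class of (5) with probability $o(1)$. This gives $\mathbb E_Q|I-\beta/n|\to0$. By (3),
$$\mathbb E\Big|nr\int_{\lambda_k}^{\lambda_{k+1}}I(\lambda)\,d\lambda-\xi_k\Big|\to0.\tag{6}$$

Now take the $n\times n$ instance, with $k=n-r$. Delete a fixed supply point $b_0$, and let $\lambda'_j$ be the slopes of the smaller instance. By Lemma 2.1(d), $\lambda_j\le\lambda'_j\le\lambda_{j+1}$. Write
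$$nrJ_r=Y_k+Z_k,\qquad Y_k=nr(\lambda'_k-\lambda_k),\qquad Z_k=nr(\lambda_{k+1}-\lambda'_k).$$

Apply (6) to the insertion of $b_0$ in phase $k-1$ of the smaller instance, which has $r$ free supply points. It shows that $Y_k$ is within $o_P(1)$ of a standard exponential that is independent of $\mathcal G_k$. Here $\mathcal G_k$ is generated by the field $\mathcal F_{k-1}$ of the smaller instance and the costs of $b_0$.

Next exchange the roles of supply and demand in the full instance, and apply (6) to the deletion of $b_0$ in phase $k$. It shows that $Z_k$ is within $o_P(1)$ of a standard exponential that is independent of $\mathcal H_k$. Here $\mathcal H_k$ is the field $\mathcal F_k$ of the exchanged instance.

It remains to prove independence. For $k_1<\dots<k_h$ in this regime, consider the list $Y_{k_1},Z_{k_1},\dots,Y_{k_h},Z_{k_h}$.

*Terms before $Y_k$.* These are functions of $\lambda_1,\dots,\lambda_k$ and $\lambda'_1,\dots,\lambda'_{k-1}$. The test in Lemma 2.1(d), run with the optimal $(j-1)$-matching of the smaller instance, is $\mathcal G_j$-measurable. Let $\theta_j$ be the infimum of the rational $\lambda>\lambda'_{j-1}$ at which it reports a rise. Then $\lambda_j=\min\{\theta_j,\lambda'_j\}$. So all the slopes just listed are $\mathcal G_k$-measurable, except possibly $\lambda_k$. Moreover, $\lambda_k=\theta_k$ unless $Y_k=0$, an event of probability $o(1)$.

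*Terms before $Z_k$.* These are functions of $\lambda_1,\dots,\lambda_k$ and $\lambda'_1,\dots,\lambda'_k$. In the same way, Lemma 2.1(c) gives $\lambda'_j=\min\{\theta'_j,\lambda_{j+1}\}$, with $\theta'_j$ measurable for $\mathcal H_j$. So these slopes agree with $\mathcal H_k$-measurable variables unless $Z_k=0$, again an event of probability $o(1)$.

Each term of the list is therefore asymptotically independent of the terms before it. The list converges to independent standard exponentials, and a sum of two of them has density $xe^{-x}$. □

## 5 THE LARGEST JUMP

**Proof of Theorem 1.2:** By Theorem 1.1(C), $(nJ_r)_{r\le R}$ converges in law to $(G_r/r)_{r\le R}$ for every fixed $R$. We show that the other jumps do not matter.

Let $k=n-r$. In (1), the coefficient of $E_i$ in $n\lambda_k$ is at most $1/(n-i)+1/(r+1+i)$. The squares of these coefficients sum to at most $4/r$. Hence the fourth central moment of $n\lambda_{n-r}$ is $O(r^{-2})$. Since $n\,\mathbb EJ_r=O(1/r)$, Markov's inequality gives
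$$\Pr[nJ_r>x]=O(x^{-4}r^{-2})$$
uniformly in $n$, once $r$ is large in terms of $x$. Summing over $r>R$ gives $\Pr[n\max_{r>R}J_r>x]=O(x^{-4}/R)$.

Almost surely, $G_r/r\to0$ and this sequence has a unique positive maximum. So the largest jump and its position converge jointly to those of $(G_r/r)_{r\ge1}$. Finally, $\Pr[G_r\le rx]=1-(1+rx)e^{-rx}$. □

## REFERENCES

David Aldous. The continuum random tree I. *Annals of Probability*, 19, 1991.

E. Bogomolny, U. Gerland, and C. Schmit. Models of intermediate spectral statistics. *Physical Review E*, 59, 1999.

Marshall Buck, Clara Chan, and David Robbins. On the expected value of the minimum assignment. *Random Structures & Algorithms*, 21, 2002.

Don Coppersmith and Gregory Sorkin. Constructive bounds and exact expectations for the random assignment problem. *Random Structures & Algorithms*, 15, 1999.

James Hook. Max-plus singular values. *Linear Algebra and its Applications*, 486, 2015.

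Gregory Lawler and Vlada Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

Svante Linusson and Johan Wästlund. A proof of Parisi's conjecture on the random assignment problem. *Probability Theory and Related Fields*, 128, 2004.

Gilles Mordant. A central limit theorem for the random assignment problem. *arXiv:2608.05123*, 2026.

Chandra Nair. Towards the distribution of the smallest matching in the random assignment problem. *arXiv:cond-mat/0407087*, 2004.

Chandra Nair, Balaji Prabhakar, and Mayank Sharma. Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms*, 27, 2005.

Yuval Peres and David Revelle. Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs. Preprint, 2004.

Abhijeet Phatak, Sharath Raghvendra, Chittaranjan Tripathy, and Kaiyi Zhang. Computing all optimal partial transports. In *International Conference on Learning Representations*, 2023.

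John Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Annals of Mathematical Statistics*, 18, 1947.

Johan Wästlund. Moment generating functions in combinatorial optimization: Bipartite matching. *arXiv:2602.07563*, 2026.

David Wilson. Generating random spanning trees more quickly than the cover time. In *Symposium on Theory of Computing*, 1996.

Yunzong Xu. Random matching between distinct distributions in two dimensions. *arXiv:2610.40509*, 2026.

## 6 APPENDIX

### 6.1 DETAILS FOR SECTION 2

**Proof of Lemma 2.1:** (a) Moving the supply points along the forest path from $a$ frees $a$ and changes the objective by $u_a$. Giving $a$ to a free point $b$ afterwards makes the total change $s(a,b)$. So the conditions are necessary.

The shortest-path inequalities give $v_b\le\lambda$ and $s(a,b)\ge0$ for every matched $b$. Under the stated conditions, $(u,v)$ is therefore feasible for the dual program
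$$\max\ \sum_bv_b-\sum_au_a\qquad\text{subject to}\quad u\ge0,\quad v\le\lambda,\quad v_b-u_a\le c(a,b).$$
Matched pairs have zero slack, free demand points have $u_a=0$, and free supply points have $v_b=\lambda$. By complementary slackness, $M$ is optimal.

(b) By telescoping, the net cost of an augmenting path is $\lambda$ plus its total slack. The least net cost is $\lambda_{k+1}$.

(c) Move the supply points along the forest path from the deleted point. Only pairs of zero slack are used, so the same dual weights certify the new matching. It loses an edge exactly when the path ends at $\partial$.

(d) Put $v_b=\min\{\lambda,\min_a(c(a,b)+u_a)\}$. If $v_b=\lambda$, leave $b$ free. Otherwise free the minimizing point as in (c) and match it to $b$. Complementary slackness holds in both cases. □

**Proof of Lemma 2.2:** Truncate all costs at $\tau=n^{-3/4}$. The two densities differ by $O(\tau)$ on $[0,\tau]$, so the squared Hellinger distance between two truncated entries is $O(\tau^3)$. For the whole matrices it is $O(n^2\tau^3)=o(1)$. Hence the truncated matrices can be made equal with probability $1-o(1)$.

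For $\lambda<\tau$, the value $N(\lambda)$ depends only on the truncated matrix. By (1), $\mathbb E\lambda_n=O(\log n/n)$ for exponential costs, so $\lambda_n<\tau$ with probability $1-o(1)$. On these two events all slopes agree. □

### 6.2 PROOFS OF SECTION 3

**Proof of Lemma 3.1:** Fix a set $B_0$ of $k$ supply points and condition on their costs. Let $M$ be the cheapest matching of $B_0$, with prices $u(\lambda)$. Let $\lambda^*$ be the $k$-th slope of the instance restricted to $B_0$. In that instance, $M$ solves the $\lambda$-problem exactly when $\lambda\ge\lambda^*$. By Lemma 2.1(a), it solves the full problem exactly when $\lambda\ge\lambda^*$ and
$$c(a,b)\ge\lambda-u_a(\lambda)\qquad\text{for all }a\in A,\ b\notin B_0.\tag{7}$$

The right sides are nonnegative and nondecreasing in $\lambda$. So $M_k=M$ exactly when (7) holds at $\lambda^*$. In that case $\lambda_k=\lambda^*$, and $\lambda_{k+1}$ is the last $\lambda$ at which (7) holds. The sum of the right sides over $a$ has derivative $\beta$. By memorylessness,
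$$\Pr[\lambda_{k+1}\ge\lambda\mid\mathcal F_k]=\exp\Big(-r\int_{\lambda_k}^\lambda\beta\Big)\qquad(\lambda\ge\lambda_k),$$
where $\beta$ is computed from $M_k$. Since $\beta\ge f\ge1$, the variable $\xi_k$ is conditionally standard exponential. It is $\mathcal F_{k+1}$-measurable because $\lambda_{k+1}$ is. □

**Proof of Lemma 3.2:** Fix $\lambda$, a matching $M$ of size $k$, and a rooted forest $F$. If $a$ is matched to $b$ and has parent $a'\neq\partial$, write
$$c(a,b)=v_b-u_a,\qquad c(a',b)=v_b-u_{a'}.$$
If its parent is $\partial$, write $c(a,b)=\lambda-u_a$. Going from the roots outward, we see that this substitution has Jacobian $\pm1$.

By the shortest-path inequalities and Lemma 2.1(a), up to a null set, $M$ is optimal with forest $F$ exactly when the following hold:

- the costs above and the prices of matched points are positive;
- $v\le\lambda$;
- every other cost satisfies $c(a,b)\ge(v_b-u_a)_+$.

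Memorylessness now gives (d). After the other costs are integrated out, each supply point contributes the factor $S(v_b)$, which gives (c). Integrating over $v$ leaves the density
$$\sigma^r\prod_{a\text{ matched}}w(a,\operatorname{parent}(a)).$$
This proves the first claim of (b).

Let $\Delta$ be the Laplacian of the network, restricted to the matched demand points. By the matrix-tree theorem, the sum of the density over $F$ is $\sigma^r\det\Delta$. Differentiating the definition of $P=(P_1,\dots,P_k)$ gives
$$\partial P/\partial u=-\Delta,\qquad\partial P/\partial\lambda=\sigma\mathbf 1.\tag{8}$$
Put $u_0=0$, $u_{k+1}=\lambda$ and $P_{k+1}=0$, and let $P_0$ be the common value of $P_a$ at the free points. For $0\le i\le k$,
$$u_{i+1}-u_i=\frac{\log(S_i/S_{i+1})}{f+i},\qquad P_i-P_{i+1}=\frac{S_i-S_{i+1}}{f+i}.\tag{9}$$
So the ordered prices and $\lambda$ correspond smoothly and bijectively to the sequences $1>S_1>\dots>S_{k+1}>0$.

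When $P$ is held fixed, $S_1,\dots,S_{k+1}$ all move by the same amount as $\sigma$. Summing the first identity in (9) and differentiating then gives $\partial\lambda/\partial\sigma=-W$. Therefore
$$\det\Delta\;du\,d\lambda=dP\,d\lambda=W\,dP\,d\sigma=\frac{f!}{n!}\,W\,dS_1\cdots dS_{k+1}.$$
There are $(n!/f!)(m!/r!)$ choices of $M$ together with an order of its prices. So the measure that defines $Q$, before normalization, gives the sequence $(S_i)$ the density $(m!/r!)\,\sigma^rW$. The density of $U$ is $((m+1)!/r!)\,\sigma^r$. This proves (a).

Finally, let $h_a$ be the probability that the walk from $a$ ends at $\partial$. On the matched points, $h=\sigma\Delta^{-1}\mathbf 1$. By (8), this is $\partial u/\partial\lambda$ at fixed $P$. Differentiating $-\log\sigma=\sum_a(\lambda-u_a)$ in $\lambda$ at fixed $P$ gives
$$\frac1{\sigma W}=\sum_a(1-h_a).$$
By Wilson's theorem, the right side is the conditional mean of $\beta$. □

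### 6.3 PROOF OF LEMMA 4.1

We bound the law of the loop erasure from below, and then check that the bound has total mass $1-o(1)$. Let $p$ be the transition kernel of the walk and $\pi$ its stationary law. By (R), the total degree is $(1/2+o(1))n$. Hence
$$\pi(a)=(2+o(1))\frac{S_a}n,\qquad\sum_{a\in A}\pi(a)S_a\to\frac23,\qquad n\sum_{a\in A}\pi(a)^2\to\frac43.$$
Also $\sigma\le\operatorname{vol}(K)/n=O(n^{-1/2})$.

**Step 1 (mixing):** By (9) and (R),
$$\frac{S_i-\sigma}n\le P_i\le\min\Big\{\frac{S_i}{f+i},\ O\Big(\frac{\log^3n}n\Big)\Big\}.$$
Use the first upper bound for $i\ge n/2$. For $i<n/2$, use the second together with $S_i\ge1/3$. This gives
$$p(x,a)\le\varepsilon=O(\log^3n/n)\qquad\text{for every vertex }x\text{ and every }a\in A.$$

Let $H=\{a:S_a\ge1/2\}$, which has $(1/2+o(1))n$ points. For $a'\in H$, the lower bound on $P$ gives $p(a,a')\ge(1-p(a,\partial))/(3n)$. Also $p(\partial,a')=1/n$. So from any vertex, one step lands in $H\cup\{\partial\}$ with probability at least $1/7$. From there, the next step lands on each point of $H$ with probability at least $1/(4n)$.

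By Doeblin's criterion, the walk mixes in total variation at a geometric rate independent of $n$. Being reversible, it also has an absolute spectral gap bounded below.

**Step 2 (laws of large numbers):** Let $X_0,X_1,\dots$ be the unstopped walk, and let $v_i$ be the value given to its step from $X_i$. Set $S_\partial=0$. For fixed $C$, uniformly in $t\le C\sqrt n$, we claim that
$$\sum_{i\le t}S_{X_i}=\frac{2t}3+o_P(\sqrt n),\qquad\sum_{i<t}\frac{q(v_i)}n=\frac{2t}3+o_P(\sqrt n),\tag{10}$$
$$\sum_{i\le t}p(X_i,K')=\frac{2t}n\operatorname{vol}K'+o_P\Big(\frac{\operatorname{vol}K}{\sqrt n}\Big),\tag{11}$$
$$\sum_{j\le i\le t,\ X_j\ne\partial}p(X_i,X_j)=\frac{2t^2}{3n}+o_P(1).\tag{12}$$
The estimate (11) is also claimed with $K$ or $K\setminus K'$ in place of $K'$.

The sums are monotone in $t$, so it suffices to treat one $t$ at a time. We may also assume that $X_0\sim\pi$. Indeed, the starting law gives mass $O(\eta)+o(1)$ to $\{a:S_a<\eta\}$, and elsewhere its density with respect to $\pi$ is $O(1/\eta)$.

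For (10), the value of a step from $a$ has density $qS/S_a$ on $(u_a,\lambda)$, with the remaining mass at $\lambda$. So $S(v)$ is the maximum of $\sigma$ and a uniform variable on $[0,S_a]$. By (R), $q(v)/n=1-S(v)+o(1)$. Hence both summands in (10) have stationary mean $2/3+o(1)$. They are bounded, so mixing gives variances $O(t)$.

For (11), the stationary mean of $p(\cdot,K')$ is $\pi(K')=(2+o(1))\operatorname{vol}(K')/n$. We have $p(x,K')\le|K|\varepsilon+p(x,\partial)$ and $p(a,\partial)=\sigma/S_a$. By the last condition in (R), the $L^2(\pi)$ norm of $p(\cdot,K')$ is thus $O(\operatorname{vol}(K)\log^3n/n)$. By the spectral gap, the sum has standard deviation $O(\operatorname{vol}(K)\,n^{-3/4}\log^3n)$.

For (12), each term is at most $\varepsilon$, and its mean for two independent stationary positions is $(4/3+o(1))/n$. Positions at times pairwise more than $\log^2n$ apart are independent up to a superpolynomially small error. The remaining pairs of times contribute $O(t\varepsilon\log^2n)=o(1)$ to the mean. The remaining quadruples contribute $O(t^3\varepsilon^2\log^2n)=o(1)$ to the variance.

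**Step 3 (self-avoidance):** Let $D_t$ be the event that $X_0,\dots,X_t$ are distinct and lie outside $K$. Then $\Pr[D_0]\to1$. On $D_i$, the conditional probability that $D_{i+1}$ fails is
$$\rho_i=p(X_i,K\cup\{X_0,\dots,X_i\}).$$
For $t=\lfloor\tau\sqrt n\rfloor$, put $y=y_0+2\tau/3$. By (11) and (12), as long as $D_t$ holds, the sum $\sum_{i\le t}\rho_i$ stays uniformly within $o_P(1)$ of
$$\Lambda=2y_0\tau+\tfrac23\tau^2=\tfrac32(y^2-y_0^2).$$

Stop the martingale $\mathbf 1_{D_t}/\prod_{i<t}(1-\rho_i)$ just before that sum first deviates from $\Lambda$ by more than $\eta$. The stopping occurs with probability $o(1)$. Until then every $\rho_i$ is $O(\eta)$, and the product is $e^{-\Lambda+O(\eta)}$. Optional stopping, followed by $\eta\to0$, gives
$$\Pr[D_t]\to e^{-3(y^2-y_0^2)/2}.\tag{13}$$

**Step 4 (loop erasure):** Let $x_0,\dots,x_t$ be distinct vertices outside $K$, and let $x_{t+1}\in K$. Put $K_i=K\cup\{x_0,\dots,x_{i-1}\}$. The loop erasure of the walk from $x_0$ equals this path with probability
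$$\prod_{i=0}^tp(x_i,x_{i+1})\,G_{K_i}(x_i,x_i),$$
where $G_V(x,x)$ is the expected number of visits to $x$, starting from $x$, before hitting $V$ (Lawler & Limic, 2010, Chapter 9). This number equals the degree of $x$ divided by the effective conductance between $x$ and $V$.

Write $\operatorname{cut}V=w(V,V^c)$. Let $d$ be the degree of $x$ without its loop, and let $e=w(x,V)$. Merging all vertices outside $V\cup\{x\}$ can only increase the effective conductance. So that conductance is at most
$$e+\frac{(d-e)(\operatorname{cut}V-e)}{d+\operatorname{cut}V-2e}=\frac{d\operatorname{cut}V-e^2}{\operatorname{cut}(V\cup\{x\})}.$$
Hence $G_V(x,x)\ge\operatorname{cut}(V\cup\{x\})/\operatorname{cut}V$. These bounds telescope, so the path has probability at least
$$\frac{\operatorname{cut}K_{t+1}}{\operatorname{vol}K}\prod_{i=0}^tp(x_i,x_{i+1}).\tag{14}$$
For $t\le C\sqrt n$, the conductance inside $K_{t+1}$ is $O(n\varepsilon+\sqrt n\,\sigma)=o(\sqrt n)$. On paths satisfying (10), we therefore have $\operatorname{cut}K_{t+1}=(y+o(1))\sqrt n$.

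Fix $0<\tau_1<\tau_2$. Sum (14) over the paths that end in $K'$, satisfy (10), and have $t/\sqrt n\in[\tau_1,\tau_2]$. The edge values have the same conditional law for the walk and for its loop erasure, so they may be included in this sum. The result is
$$\mathbb E\sum_{t}\mathbf 1\{D_t,\ \text{(10) holds up to }t\}\;p(X_t,K')\,\frac{(y+o(1))\sqrt n}{\operatorname{vol}K}.$$
Split $[\tau_1,\tau_2]$ into short intervals. On each of them, bound $\mathbf 1_{D_t}$ below by its value at the right end, and apply (11) and (13). As the mesh tends to zero, we find that the lower limit of the sum is at least
$$\kappa\int_{\tau_1}^{\tau_2}2y\,e^{-3(y^2-y_0^2)/2}\,d\tau=\kappa\int_{y(\tau_1)}^{y(\tau_2)}3y\,e^{-3(y^2-y_0^2)/2}\,dy.$$
The same bound holds for $K\setminus K'$, with $1-\kappa$ in place of $\kappa$.

The last integrand is the density of $\sqrt{y_0^2+2E/3}$. So these lower bounds have total mass one, and they identify the limit law. They also show that the loop erasure has length $O_P(\sqrt n)$ and satisfies (10) with probability $1-o(1)$. Together with $q\le n$ for the final edge, this proves (a) and (b). □

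### 6.4 THE LIFETIME OF THE LIMITING SEARCH

Fix $z>0$. Let $\phi(y)=\mathbb Ee^{-zT}$ for the chain of Section 4.2 started at $L=y+1$. Let $\chi(y)$ be the mean of $1-\phi$ after one move from that state:
$$\chi(y)=\int_y^\infty\gamma(t+1)\,e^{-\gamma((t+1)^2-(y+1)^2)/2}\,(1-\phi(t))\,dt.$$
Conditioning on the first step, and differentiating the integral, we obtain
$$1-\phi(y)=\frac{z+y^2\chi(y)/(y+1)}{z+y},\qquad\chi'=\gamma(y+1)\big(\chi-(1-\phi)\big).$$
Eliminating $\phi$ gives
$$\chi'=\gamma\Big(1+z-\frac{z^2}{z+y}\Big)\chi-\frac{\gamma z(y+1)}{z+y}.$$
An integrating factor is
$$\psi(y)=e^{-\gamma(1+z)(y-1)}\Big(\frac{z+y}{z+1}\Big)^{\gamma z^2}.$$

Put $I_0=\gamma\int_1^\infty\psi\,dy$ and $I_1=\gamma\int_1^\infty\psi/(z+y)\,dy$. Integrating $\psi'$ over $[1,\infty)$ gives $(1+z)I_0-z^2I_1=1$. Since $\chi$ is bounded, integrating $(\psi\chi)'$ gives
$$\chi(1)=z\big(I_0+(1-z)I_1\big)=\frac{z(1+I_1)}{1+z}.$$
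The chain starts at $y=1$, where $\phi(1)=(1-\chi(1)/2)/(1+z)$. Therefore
$$1-2z\,\phi(1)=\frac{1-z+z\chi(1)}{1+z}=\frac{1+z^2I_1}{(1+z)^2}=\frac{I_0}{1+z}.$$
The substitution $y=1+(1+z)x/\gamma$ turns the last expression into the integral in (2). □
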